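# EQUILIBRIUM PROGRAMMING: AREA MONOTONICITY AND A COMPLEXITY DICHOTOMY

Claude

*Autonomous unpublished manuscript*

Smooth equilibrium problems on convex compact sets are studied under the condition that the two least eigenvalues of the symmetrized Jacobian have a nonnegative sum. A regularized forecast method is proved to find an $\varepsilon$-equilibrium of a normalized problem in $O(\varepsilon^{-5})$ iterations in every dimension. A converse is obtained for pointwise conditions on the Jacobian that are invariant under rotation, scaling and addition of convex costs, and are closed under sums or under addition of skew-symmetric terms. If such a condition permits a fixed violation of both the eigenvalue inequality and potentiality, then every method needs exponentially many evaluations to reach some fixed accuracy.

## 1. INTRODUCTION

Gradient methods for equilibrium problems are usually justified by potentiality or by monotonicity. Antipin [1] called for a theory that goes beyond these two properties and based his own on an inequality of Minty type. Polynomial bounds are now known under the Minty condition [2, 3], under its weak form [4], and for contractions in $\ell_p$-norms [5, 6]. Each of these hypotheses relates the field everywhere to one distinguished solution. For general fields the number of evaluations is exponential in the dimension [7]. This remains so for nonconvex-nonconcave saddle problems [8] and for maps whose Lipschitz constant exceeds one by a multiple of the accuracy [7, 9].

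We determine how far monotonicity can be relaxed by a pointwise condition that does not depend on Cartesian coordinates or on scale. Let $\lambda_1\le\lambda_2$ be the two least eigenvalues of the symmetrized Jacobian, so that monotonicity means $\lambda_1\ge0$. We show that $\lambda_1+\lambda_2\ge0$ already yields a polynomial bound independent of the dimension, provided that projection onto the feasible set is available. Such problems may have any number of isolated equilibria, no potential, and no Minty point.

We then prove that, under the closure properties of Definition 1, this inequality and potentiality are the only two sources of tractability. For instance, the condition $\lambda_1+c\lambda_2\ge0$ gives polynomial complexity for $0\le c\le1$ and exponential complexity for every $c>1$.

## 2. FORMULATION OF THE PROBLEM

As in [1], we seek a point

$$v^*\in\operatorname{Argmin}\{\Phi(v^*,w)\mid w\in D\},\qquad D=\{w\in\Omega\mid g(w)\le0\}.\tag{2.1}$$

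The set $D\subset\mathbb R^n$, $n\ge2$, is nonempty, convex and compact. The function $\Phi$ is convex and differentiable in $w$, and the field $F(v)=\nabla_w\Phi(v,v)$ is continuously differentiable near $D$. Every such field occurs, since one may take $\Phi(v,w)=\langle F(v),w\rangle$. Put

$$\Delta(v)=\max_{w\in D}\langle F(v),v-w\rangle .$$

The solutions of (2.1) are the zeros of $\Delta$ in $D$, and $\Phi(v,v)-\min_{w\in D}\Phi(v,w)\le\Delta(v)$. A point $v\in D$ with $\Delta(v)\le\varepsilon$ is an *$\varepsilon$-equilibrium*. By a change of units every problem can be *normalized*:

$$\operatorname{diam}D\le1,\qquad |F(v)|\le1,\qquad \|F'(v)\|\le1\qquad\forall v\in D.\tag{2.2}$$

Here $\|\cdot\|$ is the operator norm, and $\|\cdot\|_*$ will denote the sum of the singular values. The eigenvalues of $(A+A^\top)/2$ are written $\lambda_1(A)\le\dots\le\lambda_n(A)$. A matrix with $\lambda_1(A)\ge0$ is called monotone.

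**Definition 1.** *A nonempty set $\mathcal K$ of $n\times n$ matrices is a criterion if:*

1. *$tU^\top AU\in\mathcal K$ for all $A\in\mathcal K$, $t\ge0$ and orthogonal $U$;*
2. *$A+S\in\mathcal K$ for all $A\in\mathcal K$ and symmetric positive semidefinite $S$;*
3. *$\mathcal K$ is closed under sums, or is closed under addition of skew-symmetric matrices.*

*A problem satisfies $\mathcal K$ if $F'(v)\in\mathcal K$ for all $v\in D$.*

The first requirement removes the choice of units and axes. The second permits a smooth Lagrange term $\langle p,g(w)\rangle$ with fixed $p\ge0$ and convex $g$. The third says that a problem stays in the class when another member of the class is added to it, or else when a monotone problem is added. The symmetric matrices form a criterion, and so do the monotone matrices. Conditions that refer to a solution, or to a preferred coordinate system, are outside this definition.

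The *defect* of a criterion is

$$\operatorname{def}\mathcal K=\min\Big\{\sup\|A-A^\top\|,\ \ \sup\big(-\lambda_1(A)-\lambda_2(A)\big)\Big\},\tag{2.3}$$

where both suprema are over $A\in\mathcal K$ with $\|A\|\le1$.

## 3. AREA-MONOTONE FIELDS

For a plane $E$ with orthonormal basis $e_1,e_2$, put $\operatorname{tr}_EA=\langle Ae_1,e_1\rangle+\langle Ae_2,e_2\rangle$. By Ky Fan's minimum principle, $\min_E\operatorname{tr}_EA=\lambda_1(A)+\lambda_2(A)$.

**Definition 2.** *A field $F$ is area-monotone on $D$ if*

$$\lambda_1(F'(v))+\lambda_2(F'(v))\ge0\qquad\forall v\in D.\tag{3.1}$$

Monotonicity says that the outward flux of $F$ through the two ends of every segment is nonnegative. By the divergence theorem, (3.1) is the corresponding statement for the boundary of every plane disc. Area-monotone fields form a convex cone. It contains the fields of all antisymmetric functions of [1] that are convex in $w$, because those fields are monotone.

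The strict form of (3.1) is well known for differential equations. Smith [10] and Li and Muldowney [11] used the decay of areas to extend Bendixson's criterion and to prove convergence of bounded trajectories. In control theory the property is called 2-contraction [12], and for gradient fields it is 2-plurisubharmonicity [13]. We borrow the decay of areas and use it to construct a potential with explicit bounds.

**Lemma 1.** *Let $G:\mathbb R^n\to\mathbb R^n$ be Lipschitz, and suppose that almost everywhere*

$$\operatorname{tr}_EG'\ge\mu>0\ \ \text{for all planes }E,\qquad\|G'-G'^\top\|\le\omega.\tag{3.2}$$

*Let $\varkappa\ge1+\omega/\mu$. There is a function $V:\mathbb R^n\to\mathbb R$ such that*

$$|V(z')-V(z)-\langle d,z'-z\rangle|\le\varkappa\,|z'-z|\max_{x\in[z,z']}|G(x)-d|\tag{3.3}$$

*for all $z,z'$ and every real multiple $d$ of $z'-z$, including $d=0$.*

**Proof.** First let $G$ be infinitely differentiable. Let $\varphi_t$ be the flow of $\dot z=-G(z)$, and put $M_t=\varphi_t'(z)$ and $A=G'-G'^\top$. Then

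$$\dot M_t=-G'(\varphi_t)M_t,\qquad G(\varphi_t(z))=M_tG(z).$$

For independent vectors $\xi,\eta$, the area of the parallelogram on $M_t\xi,M_t\eta$ has logarithmic derivative $-\operatorname{tr}_EG'(\varphi_t)\le-\mu$, where $E$ is its plane. A skew-symmetric form is bounded by its norm times this area. Hence

$$\|M_t^\top A(\varphi_t)M_t\|\le\omega e^{-\mu t}.\tag{3.4}$$

The skew-symmetric matrices $\Theta_T(z)=\int_0^TM_t^\top A(\varphi_t)M_t\,dt$ therefore converge uniformly to a continuous $\Theta(z)$ with $\|\Theta\|\le\omega/\mu$. Furthermore,

$$\frac d{dt}\big[M_t^\top G(\varphi_t)\big]=-M_t^\top(2G'^\top+A)\,G(\varphi_t)=-\nabla_z|G(\varphi_t)|^2-M_t^\top A(\varphi_t)M_t\,G(z).$$

Integration gives

$$(I-\Theta_T)G=M_T^\top G(\varphi_T)+\nabla_z\int_0^T|G(\varphi_t)|^2dt.$$

Let $J$ be the Jacobian of the right side. The terms with second derivatives are symmetric, so $J-J^\top=M_T^\top A(\varphi_T)M_T$. By (3.4) and Stokes' formula, the circulation of $(I-\Theta_T)G$ around any triangle tends to zero. The continuous limit field is thus a gradient:

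$$\nabla V=(I-\Theta)G.\tag{3.5}$$

Since $\langle\Theta d,z'-z\rangle=0$, we have

$$\langle\nabla V-d,z'-z\rangle=\langle(I-\Theta)(G-d),z'-z\rangle.$$

Integration over the segment gives (3.3).

In the general case, mollifications of $G$ satisfy (3.2) and converge to $G$ uniformly. Normalize their potentials by $V(0)=0$. By (3.3) with $d=0$, these are equi-Lipschitz on bounded sets. A subsequence converges locally uniformly, and its limit satisfies (3.3). $\square$

## 4. EXAMPLES

In a two-person game with scalar strategies and smooth costs $f_1,f_2$, the left side of (3.1) equals $\partial_1^2f_1+\partial_2^2f_2$. Hence the game is area-monotone whenever each cost is convex in its owner's strategy, whatever the interaction. This covers both games in [1, Section 4].

In a Cournot oligopoly with inverse demand $P$ and costs $C_i$, we have

$$F'=\operatorname{diag}(C_i''-P')+b\mathbf 1^\top,\qquad b_i=-P'-v_iP''.$$

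If $C_i''-P'\ge d>0$, then $\lambda_1\ge d-\frac12(\sqrt n|b|-\sum b_i)$ and $\lambda_2\ge d$. These estimates give monotonicity for $\sqrt n|b|-\sum b_i\le2d$ and area monotonicity for $\sqrt n|b|-\sum b_i\le4d$.

The last example is far from monotone. Let $\Phi_0$ have a monotone field, let $c_1,\dots,c_m$ be distinct interior points of $D$, and put

$$\Phi(v,w)=\Phi_0(v,w)+\frac12\sum_{j=1}^m\frac{|w-c_j|^2}{|v-c_j|^2+\delta^2}.$$

With $y=v-c_j$, the $j$th term contributes the field $y/(|y|^2+\delta^2)$. The trace of its Jacobian on any plane is at least $2\delta^2/(|y|^2+\delta^2)^2$, so (3.1) holds.

As $\delta\to0$, the field $\delta F(c_j+\delta y)$ tends to $y/(1+|y|^2)$ in $C^1$ on the unit ball. For small $\delta$ there is therefore a nondegenerate zero of $F$ near each $c_j$. If $m\ge2$, no point $v^*$ and no constant $\rho$ satisfy the weak Minty inequality

$$\langle F(v),v-v^*\rangle\ge-\rho|F(v)|^2\qquad\forall v\in D.$$

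Indeed, near a nondegenerate zero $z\ne v^*$ the field takes the values $t(v^*-z)$ for all small $t>0$, and these violate the inequality. In particular, the basic inequality (3.3) of [1] fails. If the field of $\Phi_0$ has no potential, neither has $F$.

## 5. THE REGULARIZED FORECAST PROCESS

Fix $0<\varepsilon\le1$ and $v^0\in D$, and let $\pi$ be the projection onto $D$. Put

$$H(v)=F(v)+\frac\varepsilon4(v-v^0),\qquad\alpha=10^{-5}\varepsilon^2.$$

We apply to $H$ the forecast process (5.6) of [1], which goes back to Korpelevich [14]:

$$\bar u^k=\pi(v^k-\alpha H(v^k)),\qquad z^{k+1}=v^k-\alpha H(\bar u^k),\qquad v^{k+1}=\pi(z^{k+1}),\tag{5.1}$$

with $z^0=v^0$. Under (2.2) we have $|H|\le2$ and $\|H'\|\le2$ on $D$.

Introduce Robinson's normal map [15] and the residuals

$$G(z)=H(\pi z)+\frac{z-\pi z}\alpha,\qquad r^k=G(z^k).$$

The vector $r^k-H(v^k)$ lies in the normal cone to $D$ at $v^k$. Consequently,

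$$\Delta(v^k)\le|r^k|+\varepsilon/4,\tag{5.2}$$

which provides a stopping test.

**Theorem 1.** *Suppose that a normalized problem satisfies one of the conditions*

(a) *$\lambda_1(F'(v))+\lambda_2(F'(v))\ge-\varepsilon/8$ for all $v\in D$;*

(b) *$\|F'(v)-F'(v)^\top\|\le\varepsilon/8$ for all $v\in D$.*

*Then process* (5.1) *gives $|r^k|\le\varepsilon/2$, and hence an $\varepsilon$-equilibrium $v^k$, for some $k\le2\cdot10^8\varepsilon^{-5}$. In particular, this holds under every criterion with $\operatorname{def}\mathcal K\le\varepsilon/8$.*

**Proof.** Assume (a). The projection is nonexpansive and is the gradient of a convex function. Thus, almost everywhere, $Q=I-\pi'(z)$ is symmetric with eigenvalues in $[0,1]$, and

$$G'=H'(\pi z)(I-Q)+Q/\alpha.$$

Hence $\|G'-G'^\top\|\le4$. For every plane $E$ with orthonormal basis $e_1,e_2$,

$$\operatorname{tr}_EG'\ge\operatorname{tr}_EH'+\sum_{i=1}^2\Big(\frac{|Qe_i|^2}\alpha-2|Qe_i|\Big)\ge\frac{3\varepsilon}8-2\alpha\ge\frac\varepsilon4.$$

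Lemma 1 supplies a function $V$ with $\varkappa=17/\varepsilon$.

Fix $k$ and put $d=r^k+H(\bar u^k)-H(v^k)$, so that $z^{k+1}=z^k-\alpha d$. Since $\bar u^k=\pi(z^k-\alpha r^k)$ and $v^k=\pi z^k$,

$$|d-r^k|\le2\alpha|r^k|\le4\alpha|d|.\tag{5.3}$$

For $0\le t\le1$ put

$$z_t=z^k-t\alpha d,\qquad q_t=\big[(z_t-\pi z_t)-(z^k-\pi z^k)\big]/\alpha,\qquad b=-\langle q_1,d\rangle.$$

From (5.3) and the Lipschitz condition for $H$ we obtain

$$|G(z_t)-d-q_t|\le6\alpha|d|.\tag{5.4}$$

The map $I-\pi$ is firmly nonexpansive. Therefore $|q_t|^2\le-t\langle q_t,d\rangle$, and $-\langle q_t,d\rangle$ is nonnegative and nondecreasing in $t$. It follows that

$$|q_t|^2\le b,\qquad|d+q_1|^2\le|d|^2-b.\tag{5.5}$$

By (5.4) and (5.5), $|r^{k+1}|^2\le|d|^2-b+13\alpha|d|^2$. By (5.3), $|r^k|^2\ge(1-8\alpha)|d|^2$. Hence

$$b\le|r^k|^2-|r^{k+1}|^2+21\alpha|d|^2.\tag{5.6}$$

Now apply (3.3) to the segment $[z^k,z^{k+1}]$:

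$$\begin{aligned}V(z^{k+1})-V(z^k)&\le-\alpha|d|^2+\alpha\varkappa|d|\big(6\alpha|d|+\sqrt b\big)\\&\le-\alpha\big(\tfrac34-6\alpha\varkappa\big)|d|^2+\alpha\varkappa^2b.\end{aligned}$$

Put $W_k=V(z^k)+\alpha\varkappa^2|r^k|^2$. We have $27\alpha\varkappa^2<1/4$, and $|d|^2\ge|r^k|^2/2$ by (5.3). Together with (5.6), this gives

$$W_{k+1}-W_k\le-\alpha\big(\tfrac34-27\alpha\varkappa^2\big)|d|^2\le-\frac\alpha4|r^k|^2.\tag{5.7}$$

All points $z^k$ lie in the closed $2\alpha$-neighborhood of $D$. This set is convex, and $|G|\le4$ on it. Inequality (3.3) with $d=0$ gives

$$W_0-W_k\le4\varkappa(1+2\alpha)+4\alpha\varkappa^2\le5\varkappa.$$

Summing (5.7), we find

$$\sum_{k=0}^\infty|r^k|^2\le\frac{20\varkappa}\alpha=3.4\cdot10^7\varepsilon^{-3}.\tag{5.8}$$

At most $1.36\cdot10^8\varepsilon^{-5}$ indices can thus have $|r^k|>\varepsilon/2$.

Now assume (b). Here the usual descent argument applies. Put

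$$f(v)=\int_0^1\langle H(v^0+t(v-v^0)),v-v^0\rangle\,dt.$$

Then $f(v^0)=0$ and $f\ge-2$ on $D$. Moreover, $H(v)-\nabla f(v)=\int_0^1t(H'-H'^\top)(v-v^0)\,dt$, and this vector has norm at most $\varepsilon/16$.

Let $\delta=|v^{k+1}-v^k|$. Since $|\bar u^k-v^{k+1}|\le2\alpha|\bar u^k-v^k|$, the segment $[v^k,v^{k+1}]$ lies within $2\delta$ of $\bar u^k$. The projection inequality gives $\langle H(\bar u^k),v^{k+1}-v^k\rangle\le-\delta^2/\alpha$. Therefore

$$f(v^{k+1})-f(v^k)\le-\frac{\delta^2}\alpha+4\delta^2+\frac{\varepsilon\delta}{16}\le-\frac{\delta^2}{2\alpha}+\frac{\varepsilon\delta}{16}.$$

Also $r^{k+1}=H(v^{k+1})-H(\bar u^k)+(v^k-v^{k+1})/\alpha$, so $|r^{k+1}|\le2\delta/\alpha$. If $|r^{k+1}|>\varepsilon/2$, then $\delta>\alpha\varepsilon/4$ and $f$ decreases by at least $\alpha\varepsilon^2/64$. Starting from $k=0$, this can continue for at most $1.28\cdot10^7\varepsilon^{-4}$ steps. $\square$

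If $F$ itself satisfies $\lambda_1+\lambda_2\ge3\varepsilon/8$, the proof of (5.8) applies with $H=F$. The unregularized process then has $\Delta(v^k)\to0$, and all its limit points solve (2.1). We do not claim that the exponent 5 is optimal.

## 6. THE LOWER BOUND

We now allow any adaptive method, possibly randomized. One evaluation at $v\in D$ returns $F(v)$ and all derivatives of $F$ at $v$. For $\Phi(v,w)=\langle F(v),w\rangle$, this determines the whole function $\Phi(v,\cdot)$.

**Theorem 2.** *There is an absolute constant $n_0$, and for each $0<s\le1$ there is $\varepsilon(s)>0$, with the following property. Let $n\ge n_0$, let $\mathcal K$ be a criterion with $\operatorname{def}\mathcal K>s$, and let $D$ be a ball of diameter one. For any method making at most $e^{n/1000}$ evaluations, there is a normalized $C^\infty$ problem satisfying $\mathcal K$ on which the method fails to return an $\varepsilon(s)$-equilibrium with probability greater than $1/2$.*

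The idea of hiding the solution at the end of a long tube is due to Hirsch, Papadimitriou and Vavasis [7]; a Euclidean version appears in [16].  Our task is to build the tube while violating (3.1) and potentiality arbitrarily little. We use a slowly decaying profile, suggested by Riesz kernels [13], and one oscillation of the kind used in convex integration [17]. The final probabilistic argument is standard, cf. [18].

**Proof.** We work in the ball $D=\{|x|\le3\}$ and rescale at the end. Put $\sigma=s^2/8$. All parameters of the field will depend on $s$ only.

*Step 1. The curve.* Fix a unit vector $e$. Let $u_1,\dots,u_T$ be unit vectors orthogonal to $e$ such that

$$|\langle u_i,u_j\rangle|\le1/10,\qquad i\ne j.\tag{6.1}$$

Define

$$p_j=je\ \ (j\le0),\qquad p_j=u_j\ \ (1\le j\le T),\qquad p_j=u_T+(j-T)e\ \ (j>T).$$

Let $p(\theta)$ be the piecewise linear interpolation of these points. Put $\gamma=p*\zeta$, where $\zeta$ is a fixed smooth even probability density supported in $[-\frac12,\frac12]$. Then $\gamma(\theta)$ is a convex combination of the at most three points $p_j$ with $|j-\theta|<3/2$. The derivatives $\gamma',\gamma''$ are bounded by absolute constants, and $\langle\gamma',e\rangle\ge0$.

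We claim that

$$|\gamma(\theta')-\gamma(\theta)|\ge\tfrac1{12}\min\{1,|\theta'-\theta|\}.\tag{6.2}$$

For $\theta<\theta'$ the difference equals $\sum_jc_j(p_j-p_{j-1})$, where $c_j=\int_\theta^{\theta'}\zeta*\mathbf 1_{[j-1,j]}\ge0$. The integrands sum to one, and at most three are nonzero on a given interval of length one. Hence $\max c_j\ge\frac13\min\{1,\theta'-\theta\}$.

Expand the difference in $e,u_1,\dots,u_T$. At most six of the $u_i$ have nonzero coefficients. For $1\le j\le T$, the number $c_j$ is the sum of the coefficients of $u_j,\dots,u_T$. Every other $c_j$ is at most the coefficient of $e$. The coefficient vector therefore has Euclidean norm at least $\max c_j/\sqrt7$. By (6.1), the Gram matrix of the vectors involved is at least $I/2$. This proves (6.2).

In particular, $|\gamma'|\ge1/12$, and the curvature of $\gamma$ is bounded by an absolute constant $C_0\ge1$. Choose a sufficiently small $r_0\le\sigma/(24C_0)$. By (6.2), the parameters with $|x-\gamma(\theta)|<r_0$ lie in an interval of length at most $24r_0$. For $r_0$ below an absolute constant, $|x-\gamma(\theta)|^2$ has positive second derivative on that interval. Thus each point of the *tube* $\operatorname{dist}(x,\gamma)<r_0$ has a unique nearest point $\gamma(\theta(x))$, depending smoothly on $x$.

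Let $\tau$ and $c\perp\tau$ be the unit tangent and the curvature vector at that point. Put

$$y=x-\gamma(\theta(x)),\quad r=|y|,\quad\nu=y/r,\quad k=(1-\langle y,c\rangle)^{-1}.$$

For $r=0$, let $\nu$ be any unit vector orthogonal to $\tau$. Differentiating $\langle y,\tau\rangle=0$, we obtain

$$y'=I-k\tau\tau^\top,\qquad\tau'=kc\tau^\top,\qquad0<k\le2,\qquad|1-k|\le2C_0r,\tag{6.3}$$

and $\nabla r=\nu$ for $r>0$.

*Step 2. The field.* Fix a smooth $\chi$ with values in $[0,1]$, equal to one for $r\le r_0/3$ and to zero for $r\ge2r_0/3$. Let $\mu=1/48$ and $\beta=\sigma/8$. Choose $r_1>0$ so small that

$$r_1\le\frac{r_0}3,\qquad r_1\le\frac\mu{6C_0^2},\qquad48\Big(\frac{3r_1}{r_0}\Big)^\beta\max|\chi'|\le\sigma\mu.\tag{6.4}$$

Define the following functions of $r$:

$$\ell=\sqrt{r^2+r_1^2},\qquad m=(r_1/\ell)^\beta\chi,\qquad a=12m/\ell,\qquad\psi=12m(1-2m).$$

Put

$$F(x)=e+\mu x+a(r)y+\psi(r)\tau,\tag{6.5}$$

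with the last two terms omitted outside the tube. This field is infinitely differentiable, and $F'=\mu I$ outside the tube.

Let $\Pi=I-\nu\nu^\top-\tau\tau^\top$. Inside the tube, (6.3) gives

$$F'=\mu I+a\Pi+S+Z,\qquad S=12mr_1^2\ell^{-3}\nu\nu^\top,\tag{6.6}$$

where

$$Z=12m'\frac r\ell\,\nu\nu^\top+a(1-k)\tau\tau^\top+\psi'\tau\nu^\top+\psi kc\tau^\top.$$

We have $ar\le12m$, $|\psi|\le12m$, $|\psi'|\le36|m'|$, and $|m'|\le\beta m/\ell+(r_1/\ell)^\beta|\chi'|$. Using (6.4) and $\ell\le2r_0$, we obtain

$$\|Z\|_*\le48(|m'|+C_0m)\le(4\beta+4C_0\ell)a+\sigma\mu\le\sigma(a+\mu).\tag{6.7}$$

As $r\to0$, the difference between $F'$ and the matrix

$$\mu I+\frac{12}{r_1}(I-\tau\tau^\top)-12c\tau^\top$$

tends to zero, uniformly over all our curves and dimensions. Completing the square shows that this matrix has $\lambda_1\ge\mu-3C_0^2r_1\ge\mu/2$. Hence there is $r_2>0$ such that

$$F'(x)\ \text{is monotone whenever}\ r\le2r_2.\tag{6.8}$$

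*Step 3. Location of the equilibria.* Call the part of the tube with $\theta(x)\ge T$ the *exit*. We show that

$$\Delta(x)\ge\varepsilon_0:=\mu r_1^2\qquad\text{for all }x\in D\text{ outside the exit}.\tag{6.9}$$

Note that $r<r_1$ implies $m>3/4$. Put $F_0=e+ay+\psi\tau$ and consider four cases.

- If $m\le1/48$, then $|F_0|\ge1-24m\ge1/2$.
- If $1/48\le m\le1/4$, then $\langle F_0,\tau\rangle\ge\psi\ge1/8$.
- If $1/4\le m\le3/4$, then $r\ge r_1$ and $\langle F_0,\nu\rangle\ge ar-1\ge3/\sqrt2-1>1$.
- If $m\ge3/4$, then $\langle F_0,\tau\rangle\le1+\psi\le-3$.

Thus $|F|\ge1/8-3\mu=1/16$ on $D$. For $|x|\le2$, the test point $w=x-F/|F|$ proves (6.9).

Let $|x|>2$ with $x$ outside the tube. Take $w=-3e$, which lies on the curve. Then

$$\langle F,x-w\rangle=(1-3\mu)\langle e,x-w\rangle+\mu|x-w|^2\ge\mu r_0^2.$$

Finally, let $|x|>2$ with $x$ in the tube and $\theta=\theta(x)<T$. Since $|\gamma|\le3/2$ on $[-1,T]$, we have $\theta<-1$. Hence $x=\theta e+y$ and $\tau=e$. If $r\ge r_1$, the point $w=\theta e$ gives $\langle F,x-w\rangle=(\mu+a)r^2\ge\varepsilon_0$. If $r<r_1$, the point $w=x+e\in D$ gives $\langle F,x-w\rangle\ge3$. This proves (6.9).

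*Step 4. Criteria closed under sums.* By (2.3), there are $A,B\in\mathcal K$ of norm at most one with

$$\lambda_1(A)+\lambda_2(A)\le-s,\qquad\|B-B^\top\|\ge s.\tag{6.10}$$

Take an orthonormal eigenbasis of $A+A^\top$, ordered by increasing eigenvalues. Average $A$ over all sign changes of the basis vectors and over the exchange of the first two. The result is diagonal, with two entries at most $-s/2$ and the others at most one. By the first two properties of a criterion,

$$\Pi-\tfrac s2(I-\Pi)\in\mathcal K\tag{6.11}$$

for every orthogonal projector $\Pi$ of rank $n-2$.

Next take an orthonormal basis in which $B_{21}-B_{12}\ge s$, and average $B$ over the signs of the remaining basis vectors. The symmetric part of the result is at most $I$. Its skew-symmetric part is a multiple, at least $s/2$, of $J=e_2e_1^\top-e_1e_2^\top$. Hence $J+\frac2sI\in\mathcal K$, and the same holds in every plane.

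The canonical form of a skew-symmetric matrix $W$ now gives $W+\frac1s\|W\|_*I\in\mathcal K$. Splitting an arbitrary matrix $Y$ into its symmetric and skew-symmetric parts, we obtain $Y+\frac2s\|Y\|_*I\in\mathcal K$.

If $\|Y\|_*\le\sigma$, it follows that $Y+\frac s4I\in\mathcal K$. Adding one half of (6.11) gives $Y+(\frac12+\frac s4)\Pi\in\mathcal K$, and hence $Y+\Pi\in\mathcal K$. By (6.6) and (6.7),

$$F'=(a+\mu)\Big(\Pi+\frac Z{a+\mu}\Big)+\mu(I-\Pi)+S\in\mathcal K.$$

*Step 5. Criteria closed under addition of skew-symmetric matrices.* Such a criterion need not be convex, but it is closed under addition of monotone matrices. With $A$ as in (6.10), it contains every $M$ such that $\lambda_i(M)\ge\frac12\lambda_i(A)$ for all $i$. Put $b=\frac12(\lambda_2(A)-\lambda_1(A))\in[0,1]$. Then $M\in\mathcal K$ whenever

$$\lambda_1(M)\ge-\frac b2-\frac s4,\qquad\lambda_2(M)\ge\frac b2-\frac s4,\qquad\lambda_3(M)\ge\frac12.\tag{6.12}$$

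Choose smooth 1-periodic functions $\xi,\eta$ with

$$0\le\xi\le1,\qquad|\eta|\le1,\qquad\bar\xi:=\int_0^1\xi\le\sigma,\qquad\int_0^1\eta=0,$$

such that $\xi=1$ or $|\eta|=1$ at every point. For example, take a smoothed square wave for $\eta$ and let $\xi=1$ on its short transitions. The matrix

$$M_0=\Pi+\xi\nu\nu^\top+b\eta\tau\nu^\top$$

has $\lambda_1\ge-b/2$, $\lambda_2\ge b/2$ and $\lambda_3\ge1$. By (6.12),

$$M_0+Y\in\mathcal K\qquad\text{whenever }\|Y\|\le s/4.\tag{6.13}$$

Let $\xi_1,\eta_1$ be periodic primitives of $\xi-\bar\xi$ and $\eta$. Let $\chi_1$ be smooth, with values in $[0,1]$, equal to zero for $r\le r_2$ and to one for $r\ge2r_2$. Replace $F$ by

$$\widetilde F(x)=F(x)+\frac{\varepsilon_0}{72}x+\frac{\chi_1(r)a(r)}N\big(\xi_1(Nr)\nu+b\eta_1(Nr)\tau\big).$$

The derivatives of $\nu$ and $\tau$ are uniformly bounded for $r\ge r_2$. Hence, with $\xi,\eta$ evaluated at $Nr$,

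$$\widetilde F'=F'+\chi_1a\big[(\xi-\bar\xi)\nu\nu^\top+b\eta\tau\nu^\top\big]+R,\qquad R=\frac{\varepsilon_0}{72}I+O(1/N),$$

where the constant depends only on $s$. Fix $N$ so large that $R$ is monotone and $|\widetilde F-F|\le\varepsilon_0/12$ on $D$. Then (6.9) holds for $\widetilde F$ with $\varepsilon_0/2$ in place of $\varepsilon_0$.

With $Y=Z/(a+\mu)$, formula (6.6) gives

$$\widetilde F'=\chi_1a\,(M_0+Y-\bar\xi\nu\nu^\top)+\big[\chi_1\mu(I+Y)+\chi_1S+(1-\chi_1)F'+R\big].$$

The first term belongs to $\mathcal K$ by (6.13), because $2\sigma\le s/4$. The bracket is monotone by (6.7) and (6.8). Outside the tube, $\widetilde F'$ is a positive multiple of $I$. Thus $\widetilde F'\in\mathcal K$ everywhere.

*Step 6. The number of evaluations.* Say that $x$ has *level at most $j$* if $\langle x,u_i\rangle<1/5$ for all $i>j$. Let $0\le j\le T-2$.

If $\theta\ge j+3/2$, the component of $\gamma(\theta)$ orthogonal to $e$ is a convex combination of at most three vectors $u_i$ with $i>j$. By (6.1), one of them satisfies

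$$\langle\gamma(\theta),u_i\rangle\ge\tfrac13-\tfrac23\cdot\tfrac1{10}>\tfrac15+r_0.$$

A point of level at most $j$ is therefore farther than $r_0$ from this part of the curve. Such a point is outside the exit. Moreover, the field near it is determined by the arc $\theta\le j+3/2$, and hence by $u_1,\dots,u_{j+2}$.

Let the method make $q\le e^{n/1000}$ evaluations at $x_1,\dots,x_q$ and return $x_{q+1}$. Put $T=2q+4$. Choose the $u_j$ independently and uniformly from $\{\pm(n-1)^{-1/2}\}^{n-1}\subset e^\perp$. By Hoeffding's inequality, (6.1) fails with probability at most $T^2e^{-(n-1)/200}$.

Consider an auxiliary run in which the $t$th answer is computed from the arc $\theta\le2t-1/2$ alone. If the formulas are undefined, the answer is zero. In this run $x_t$ is independent of the vectors $u_i$ with $i>2t-2$. Since $|x_t|\le3$, Hoeffding's inequality shows that, except with probability at most $T^2e^{-(n-1)/450}$, every $x_t$ has level at most $2t-2$.

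When this event and (6.1) both hold, induction on $t$ shows that the true run coincides with the auxiliary one. Its output is then outside the exit. For $n\ge n_0$, the two exceptional probabilities sum to less than $1/2$. Hence, for some family satisfying (6.1), we have $\Delta(x_{q+1})\ge\varepsilon_0/2$ with probability greater than $1/2$.

It remains to normalize. On $D$, the norm of the constructed field and six times the norm of its Jacobian are bounded by some $L=L(s)$. Substitute $x=6v$ and divide the field by $L$. This preserves $\mathcal K$, gives (2.2), and divides $\Delta$ by $6L$. We may take $\varepsilon(s)=\varepsilon_0/(13L)$. $\square$

The accuracy $\varepsilon(s)$ is very small, but it does not depend on the dimension.

**Corollary.** *Let $\mathcal K_n$ be a criterion in dimension $n$, and consider the normalized problems satisfying it. Exactly one of the following holds.*

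1. *$\operatorname{def}\mathcal K_n\to0$. For every $\varepsilon>0$, an $\varepsilon$-equilibrium can be found with a number of evaluations bounded independently of $n$. If all the defects vanish, process* (5.1) *needs $O(\varepsilon^{-5})$ iterations.*
2. *$\limsup\operatorname{def}\mathcal K_n>0$. For some fixed $\varepsilon>0$ and infinitely many $n$, every method that succeeds with probability at least $1/2$ needs more than $e^{n/1000}$ evaluations.*

**Proof.** In the first case, Theorem 1 covers all but finitely many $n$. In the remaining dimensions it suffices to search an $\varepsilon/2$-net of $D$, because a solution exists and $\Delta$ is 2-Lipschitz. The second case is Theorem 2. $\square$

For $0\le c\le1$, the criterion $\lambda_1+c\lambda_2\ge0$ implies (3.1). For $c>1$ it contains $\operatorname{diag}(-1,1/c,1,\dots,1)$ and has defect at least $1-1/c$. This proves the threshold stated in the Introduction. Similarly, $\lambda_1+\lambda_2+c\lambda_3\ge0$ gives exponential complexity for every $c>0$.

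## 7. ECONOMIC INTERPRETATION

In the model of [1], a planner announces a plan $v$, and $F(v)$ is the vector of marginal costs of production under that plan. Monotonicity means that a change of plan in any direction meets resistance. Area monotonicity tolerates one self-reinforcing direction, which may vary with the plan, provided that the resistance in every perpendicular direction is at least as strong.

Such an economy can have many equilibria. Nevertheless, after regularization it has an index, $W_k$ in (5.7), that never increases when the plan is revised. The participants need not know this index. If reinforcement may exceed resistance by any fixed percentage, Theorem 2 shows that every procedure based on reported marginal costs needs exponentially many rounds in the worst case.

The place of the market also becomes clear. For twice differentiable convex $g$, treating the prices $p$ as additional variables gives the field $(F+\nabla g^\top p,\,-g)$. Its symmetrized Jacobian is block diagonal, with a zero block for the prices. It is therefore area-monotone for all $p\ge0$ exactly when $F'$ is monotone. This is why Theorem 1 concerns the process with projection onto $D$ and gives no guarantee for the price process (5.5) of [1], for which Antipin also required a stronger hypothesis.
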